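# Efficient Computation of the Binary Vectors That Maximize a Quadratic Form Whose Small Principal Submatrices Have Few Positive Eigenvalues

Claude

*Autonomous unpublished manuscript*

***Abstract*—A positive semidefinite quadratic form of fixed rank $D$ can be maximized over binary vectors of length $N$ in polynomial time. We show that a local condition suffices. Set the diagonal of the matrix to zero, and suppose that every principal submatrix of order at most $C_0D^2$ has at most $D$ positive eigenvalues, where $C_0$ is an absolute constant. Then a description of all maximizers can be computed exactly with $N^{O(D^2)}$ arithmetic operations. The whole matrix may have rank and number of positive eigenvalues proportional to $N$. Both occurrences of $D^2$ are optimal up to constant factors. For every $D\ge4$, the problem is NP-hard if the condition is imposed only up to order $D^2/4$. Under the Exponential Time Hypothesis, the exponent of the running time cannot be $o(D^2)$, even if the whole matrix has at most $D$ positive eigenvalues.**

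***Index Terms*—Binary sequences, computational complexity, matrix inertia, maximization of quadratic forms, optimization.**

## I. Introduction

Spreading code design and noncoherent sequence detection both lead to the maximization of a quadratic form over $\{\pm1\}^N$. The problem is NP-hard, so it is natural to ask which properties of the matrix permit an exact solution in polynomial time.

Low rank is one such property. For a positive semidefinite matrix of rank $D$, Karystinos and Liavas [1] construct, in time $O(N^D)$, a set of $O(N^{D-1})$ candidates that contains a maximizer. Zonotope enumeration [2], [3] also solves this case, and takes time $O(N^{D-1})$ for $D\ge3$ when based on [4]. Çela, Klinz, and Meyer [5] and Ben-Ameur and Neto [6] treat indefinite matrices of fixed rank. In our sign convention, [6] allows $O(\log N)$ negative diagonal entries. Further fixed-rank results appear in [7], [8]. The problem is W[1]-hard in the rank [9], [10], and the Exponential Time Hypothesis (ETH) excludes an exponent $o(D)$ [9]. For general quadratic programs, a bound on the number of positive eigenvalues gives approximation schemes [12], [13], but exact maximization over a polytope is NP-hard with one positive eigenvalue [11].

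In this work, we extend the polynomial-time theorem of [1] to matrices for which neither the rank nor the number of positive eigenvalues is bounded. We restrict only the principal submatrices of order $O(D^2)$ of the off-diagonal part, each of which may have at most $D$ positive eigenvalues. The exponent grows from $O(D)$ to $O(D^2)$, so the earlier algorithms remain preferable for matrices of rank $D$. We prove that this growth is unavoidable under ETH, and that the order of the submatrices is optimal up to a constant factor unless P = NP.

Several of our tools come from earlier work. Lemma 1 uses Gaussian rounding as in Nesterov [14]. Lemma 2 is related to the sampling theorems for cut problems [17], [18], and its proof combines repeated thinning, as in Talagrand [15], with a partial coloring theorem of Rothvoss [16]. Proposition 3 is a weighted analog of the Balas–Yu bound on maximal independent sets [19]. The lower bounds place bits at geometrically decreasing scales, as in Matsui [21].

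Section II states the problem and the main theorem. Section III develops the algorithm, Section IV gives the lower bounds, and Section V concludes.

*Notation:* Absolute values of vectors and inequalities between vectors are entrywise, and $\circ$ is the entrywise product. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $e_i$ for a coordinate vector. For a symmetric matrix $B$, $n_+(B)$ is the number of positive eigenvalues and $\mu(B)$ is the maximum of $x^TBx$ over vectors with entries $\pm1$. Constants in $O(\cdot)$ are absolute in all exponents.

## II. Problem Statement

Let $A\in\mathbb R^{N\times N}$ be symmetric, with $N\ge2$. We consider

$$\max_{x\in\{\pm1\}^N}Q(x),\qquad Q(x)=x^TAx. \tag{1}$$

The diagonal contributes a constant, so *we assume throughout that it is zero*. Then $Q$ is affine in each coordinate, and $\mu(A)$ is also its maximum over the cube $[-1,1]^N$.

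Let $\mathcal A(D,K)$ be the class of symmetric zero-diagonal matrices in which every principal submatrix of order at most $K$ has at most $D$ positive eigenvalues. This class is closed under taking principal submatrices and under $A\mapsto\Lambda A\Lambda$ for diagonal $\Lambda$.

***Theorem 1:*** There is an absolute constant $C_0$ such that the following holds for $1\le D\le N$ and $A\in\mathcal A(D,C_0D^2)$. The maximizers in (1) are exactly the vertices of a collection of $N^{O(D^2)}$ faces of the cube. Given $A$ and $D$, a deterministic algorithm lists these faces with $N^{O(D^2)}$ arithmetic operations and comparisons. For rational $A$, its bit complexity is $N^{O(D^2)}$ times a polynomial in the input length. □

Erasing a nonnegative diagonal cannot increase $n_+$. Hence Theorem 1 applies to the off-diagonal part of every matrix $B$ with nonnegative diagonal and $n_+(B)\le D$. In particular, it covers the matrices of [1].

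The class is much larger than this. Put $K=C_0D^2$ and add to such a $B$ any symmetric zero-diagonal $E$ with $|E_{ij}|\le\sqrt{B_{ii}B_{jj}}/K$. If $u$ has at most $K$ nonzero entries, then $u^TEu\le\sum_iB_{ii}u_i^2$ by the Cauchy–Schwarz inequality. Thus the off-diagonal part $A$ of $B+E$ is still in $\mathcal A(D,K)$. For example, let $B\succeq0$ have rank $D$ and unit diagonal, and let

$$E=\frac1K\begin{bmatrix}0&H\\H^T&0\end{bmatrix},$$

where $H$ is a Hadamard matrix. For $N>2K^2$, the matrix $A\succeq E-I$ has at least $N/2$ positive eigenvalues. Its rank is at least $N/2-D$, whatever diagonal is inserted.

## III. Efficient Maximization Under a Local Eigenvalue Condition

Throughout this section, $A$ and $D$ satisfy the hypothesis of Theorem 1.

### A. Theoretic Developments

Define the *loss* of a point of the cube by $\ell(y)=\mu(A)-Q(y)\ge0$. For two points $c,y$ of the cube, write $m=(c+y)/2$ and $h=(c-y)/2$. Then

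$$\ell(m)=\tfrac12\big(\ell(c)+\ell(y)\big)+Q(h). \tag{2}$$

If $|\xi|\le\mathbf 1-|m|$, both $m+\xi$ and $m-\xi$ lie in the cube, so

$$2|\xi^TAm|+Q(\xi)\le\ell(m). \tag{3}$$

Taking $\xi=(e_i\pm e_j)/2$ and $\xi=e_i/2$, we obtain

$$|A_{ij}|\le2\ell(m),\quad |(Am)_i|\le\ell(m)\qquad\text{if }|m_i|,|m_j|\le\tfrac12. \tag{4}$$

We call $y$ a *rival* of $c$ if $Q(h)>0$ and $\ell(m)\le4Q(h)$. Its *separation* is $\eta(y)=Q(h)$. Since $|h|\le\mathbf 1-|m|$, a rival satisfies

$$Q(\xi)\le4Q(h)\qquad\text{whenever }|\xi|\le|h|. \tag{5}$$

Our first proposition replaces a vector with this property by a sparse one. Its proof is given in Appendix A.

***Proposition 1:*** Let $h\in[-1,1]^N$ satisfy $Q(h)>0$ and (5), and let $L$ be a matrix with at most $D$ rows. There is a vector $b$, supported on at most $166D$ indices of $\operatorname{supp}h$, such that

$$Lb=Lh,\qquad \|b\|_1\le N,\qquad Q(b)\ge Q(h)/4.\qquad\square$$

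As a consequence, approximate values of $O(D^2)$ entries of $Ac$ distinguish $c$ from its rivals.

***Proposition 2:*** Let $\mathcal R$ be a set of rivals of $c$ whose separations are bounded below by a positive number. There are $y_1,\dots,y_t\in\mathcal R$, with $0\le t\le D$, and sets $T_s\subseteq\operatorname{supp}(c-y_s)$ of size at most $166D$, such that no $y\in\mathcal R$ satisfies

$$|(A(y-c))_i|\le\frac{\eta(y_s)}{4N^2}\qquad\text{for all }s\le t\text{ and }i\in T_s. \tag{6}$$

*Proof:* We choose the points successively. At step $u$, consider the members of $\mathcal R$ that satisfy (6) for all $s<u$. If there are none, stop. Otherwise choose one, $y_u$, whose separation $\eta_u$ is at most twice the infimum among them. Apply Proposition 1 to $h_u=(c-y_u)/2$, with the rows $b_s^TA$, $s<u$. Call the result $b_u$, and set $T_u=\operatorname{supp}b_u$.

Suppose that $D+1$ points are chosen. For $s<u$ we have $\eta_s\le2\eta_u$, and hence

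$$|b_s^TAb_u|=|b_s^TAh_u|\le\frac{\eta_s}{8N}\le\frac{\sqrt2}{8N}\sqrt{\eta_s\eta_u}.$$

The matrix $[b_s^TAb_u/\sqrt{\eta_s\eta_u}]$ has diagonal entries at least $1/4$. Since $D\le N$, it is strictly diagonally dominant and therefore positive definite. Thus the principal submatrix of $A$ on $\bigcup_sT_s$ has at least $D+1$ positive eigenvalues. Its order is at most $332D^2$, which contradicts the hypothesis for $C_0\ge332$. □

The *width* of an index set $S$ is $w(S)=\max_{i,j\in S}|A_{ij}|$, with $w(\emptyset)=0$. Let $\mathcal S$ consist of all intersections of at most $4D$ sets of the form

$$\{i:|A_{it}|\le|A_{jt}|\},\qquad j,t\in\{1,\dots,N\}.$$

The empty intersection is $\{1,\dots,N\}$. The family $\mathcal S$ has $N^{O(D)}$ members. The next proposition is proved in Appendix B.

***Proposition 3:*** If $\tau>0$ and $w(S)\le\tau$, then some $S'\in\mathcal S$ contains $S$ and satisfies $w(S')\le6400D^8\tau$. □

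### B. Algorithmic Developments

We represent a face $F$ of the cube by its center $c\in\{0,\pm1\}^N$. Its free indices are $U=\{i:c_i=0\}$, and its width is $w(F)=w(U)$.

Every maximizer $x$ satisfies $x_i(Ax)_i\ge0$. Hence, if a free index has $|(Ac)_i|>Nw(F)$, we may fix its value to $\operatorname{sgn}(Ac)_i$ without losing a maximizer. We *reduce* a face by repeating this operation as long as possible. On a reduced face,

$$|Q(y)-Q(c)|\le3N^2w(F)\qquad(y\in F). \tag{7}$$

The algorithm maintains a list of reduced faces that together contain all maximizers. Let $w>0$ be the largest width in the list, and put

$$\epsilon=2^{-22}N^{-10},\qquad\Delta=\epsilon w,\qquad w'=51200D^8\Delta,\qquad\Gamma=6N^2w'.$$

Since $D\le N$, we have $4\Gamma\le w/2$. One round consists of three steps.

*1) Refinement:* We replace each face $F$ by $N^{O(D^2)}$ faces of width at most $w'$ that contain all maximizers lying in $F$.

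On $F$, the map $g(y)=(Ay)_U/w$ is affine in $y_U$. Its linear coefficients have absolute value at most $1$, and its constant terms at most $N$. Put $\rho=\epsilon/(16N^2)$. By binary search, round the coefficients to rationals with $O(\log N)$ bits, so that the resulting map $\tilde g$ satisfies $\|\tilde g-g\|_\infty\le\rho$ on $F$.

For every $T\subseteq U$ with $|T|\le166D^2$, and every $a\in(\rho\mathbb Z\cap[-3N,3N])^T$, form the polytope

$$P=\{y\in F:|\tilde g_i(y)-a_i|\le\rho\text{ for all }i\in T\}.$$

If $P$ is nonempty, we compute $y\in P$ such that

$$(v-y)^TAy\le\Delta/2\qquad\text{for all }v\in P. \tag{8}$$

The Frank–Wolfe method [20] does this as follows. Start at a vertex of $P$. At the current point $y$, find a vertex $v$ maximizing $(v-y)_U^T\tilde g(y)$. Replacing $\tilde g$ by $g$ changes this expression by at most $2N\rho\le\epsilon/16$. If the maximum is at most $\epsilon/4$, then (8) holds and we stop. Otherwise move to $y+\gamma(v-y)$, where $\gamma=\epsilon/(32N^2)$. This increases $Q$ by at least

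$$w(\gamma\epsilon/4-4N^2\gamma^2)=w\gamma\epsilon/8.$$

By (7), there are $N^{O(1)}$ iterations. The vertices of $P$ have $N^{O(1)}$ bits, and each iteration adds $N^{O(1)}$ bits to $y$. All these linear programs are therefore solved with $N^{O(1)}$ operations, independently of the entries of $A$.

For each computed $y$, let $z=\operatorname{sgn}(y)$, with $\operatorname{sgn}(0)=1$. For each $S'\in\mathcal S$ with $w(S')\le w'$, form the face that is free on $S'$ and agrees with $z$ elsewhere. Reduce it and place it in the new list.

To see that no maximizer $x\in F$ is lost, let $\mathcal R$ be the set of its rivals in $F$ with separation at least $\Delta$. Apply Proposition 2, take $T=\bigcup_sT_s\subseteq U$, and choose $a$ so that $x\in P$. Every $y\in P$ satisfies

$$|(A(y-x))_i|\le4\rho w=\Delta/(4N^2)\qquad(i\in T),$$

so $P\cap\mathcal R=\emptyset$. For the point $y$ computed in $P$, put $h=(x-y)/2$ and $m=(x+y)/2$. By (8) and (2),

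$$\ell(y)=4h^TAy+4Q(h)\le\Delta+4Q(h),\qquad\ell(m)\le\Delta/2+3Q(h).$$

If $Q(h)\ge\Delta$, this would put $y$ in $\mathcal R$. Thus $Q(h)<\Delta$ and $\ell(m)\le4\Delta$. On $S=\{i:x_i\ne z_i\}$ we have $|m_i|\le1/2$, so (4) gives $w(S)\le8\Delta$. By Proposition 3, one of the new faces contains $x$.

*2) Pruning:* Find the largest value of $Q$ at a center in the new list. Discard every face whose center falls short of this value by more than $3N^2w'$. By (7), a face that contains a maximizer has a center of loss at most $3N^2w'$. All such faces survive, and every surviving center has loss at most $\Gamma$. Let $\mathcal C$ be the set of surviving centers.

*3) Merging:* A *test* on a vector $y$ is a conjunction of at most $166D^2$ conditions of the form

$$\nu\le16N^2(Ay)_i/a<\nu+1, \tag{9}$$

where $a$ is the absolute value of a nonzero entry of $A$ and $\nu$ is an integer with $|\nu|\le48N^4$. There are $N^{O(D^2)}$ tests. For $c\in\mathcal C$, let

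$$\mathcal R_c=\{y\in\mathcal C:Q((c-y)/2)>\Gamma\}.$$

We claim that some test is passed by $c$ and by no member of $\mathcal R_c$.

By (2), every $y\in\mathcal R_c$ is a rival of $c$ with $\ell(m)\le2\eta(y)$. Put $S=\operatorname{supp}(c-y)$ and $a=w(S)$. Then $0<\eta(y)\le N^2a$. Distinct elements of $\{0,\pm1\}$ have a mean of absolute value at most $1/2$, so (4) applies on $S$. It gives $a\le4\eta(y)$ and

$$|(Ac)_i|\le|(Am)_i|+|(Ah)_i|\le3N^2a\qquad(i\in S).$$

Consequently, for each $i\in S$, the center $c$ satisfies a condition (9) that determines $(Ac)_i$ to within $\eta(y)/(4N^2)$. Take these conditions for the points $y_s$ and indices $i\in T_s$ supplied by Proposition 2. They form the required test.

By exhaustive search, assign to each $c$ the first test with this property. Group together the centers that receive the same test. Any two centers in one group satisfy $Q(h)\le\Gamma$, so their midpoint has loss at most $2\Gamma$.

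Replace the faces of each group by the smallest face containing them, and reduce it. Before reduction, an index is free exactly when the centers of the group are all zero there or are not all equal there. For any two free indices $i,j$, the group contains two centers, possibly equal, whose midpoint has $|m_i|,|m_j|\le1/2$. This is immediate if either coordinate is identically zero. Otherwise take two centers that differ at $i$. If they agree at $j$, take a third that differs from them at $j$; it differs from one of them at $i$ as well. By (4), the merged face has width at most $4\Gamma\le w/2$.

**TABLE I. The proposed algorithm**

| Stage | Operation |
|---|---|
| Start | Put the whole cube in the list. |
| Loop | While the largest width is positive, refine, prune, and merge. |
| Output | Return the faces whose centers have the largest value of $Q$. |

*Proof of Theorem 1:* Every round preserves all maximizers. The largest width strictly decreases and is always the absolute value of an entry of $A$. Hence there are at most $N^2$ rounds. At termination, $Q$ is constant on each face by (7), so the output is correct.

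After merging, the list has at most one face per test. Refinement multiplies its length by $N^{O(D^2)}$, and the next merging costs $|\mathcal C|^2N^{O(D^2)}$ operations. This gives the operation count. Apart from the data of the linear programs, all numbers used are linear combinations of entries of $A$ with coefficients of $N^{O(1)}$ bits, or ratios of such numbers. This gives the bit bound. □

We record two further characteristics of the method.

*a) Recognition:* No factorization of $A$ is needed. The hypothesis for a given $D$ can be checked with $N^{O(D^2)}$ operations by symmetric Gaussian elimination on the small principal submatrices.

*b) Applicability:* Let $B$ be symmetric, with $n_+(B)\le D$ and $\nu$ negative diagonal entries. Then $x^TBx+f^Tx$ can be maximized with $2^\nu N^{O(D^2)}$ operations. Indeed, enumerate the $\nu$ exceptional variables, erase the remaining diagonal, and homogenize with one new variable. By interlacing, the resulting matrix has at most $D+1$ positive eigenvalues. Thus the polynomial-time class of [6] is covered as well.

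## IV. Optimality of the Order and the Exponent

***Theorem 2:*** The following statements hold.

a) For every fixed $D\ge4$, problem (1) is NP-hard on integer matrices in $\mathcal A(D,D^2/4)$.

b) For every fixed $D\ge4$, there are zero-diagonal matrices of arbitrarily large order $N$, with $n_+(A)\le D$, for which a description of the maximizers as in Theorem 1 requires $N^{\lfloor D/2\rfloor^2-o(1)}$ faces.

c) Under ETH, there is $\alpha>0$ such that, for every sufficiently large fixed $D$, problem (1) for integer zero-diagonal matrices with $n_+(A)\le D$ cannot be solved in time $N^{\alpha D^2}$ times a polynomial in the largest bit length of an entry. □

We reduce from the maximization of $f(b)=b^TEb$ over $b\in\{\pm1\}^n$, where $E$ is a symmetric integer matrix with $|E_{ij}|\le n$. This problem contains Independent Set on $n-1$ vertices: maximize $8(\sum_jp_j-\sum_{\{i,j\}\text{ an edge}}p_ip_j)$ with $p_j=(1+b_nb_j)/2$, and drop the constant term. It is therefore NP-hard. Under ETH, it has no $O(2^{sn})$ algorithm for some $s>0$ [22].

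Fix $k=\lfloor D/2\rfloor\ge2$. Both of our constructions have $N\ge n$ variables, arranged in levels $1,\dots,n$, and a small parameter $\delta$. We call a quantity *moderate* if its absolute value is at most $C(k)N^{O(1)}$, independently of $\delta$.

Each $b$ has a binary *encoding* $x(b)$, whose level $j$ depends only on $b_1,\dots,b_j$. There are affine functions $\hat b_j$, with moderate coefficients, such that $\hat b_j(x(b))=b_j$. The objective is the quadratic polynomial

$$\Phi=\sum_{j=1}^n\Phi_j+\delta^{2n+1}f(\hat b).$$

It will have the following properties for a constant $\omega=\omega(k)>0$ and a matrix $\tilde M$ whose diagonal entries equal $\omega$.

- **P1.** $\Phi_j$ depends only on levels up to $j$. If the earlier levels encode $b_1,\dots,b_{j-1}$, then $\Phi_j=0$ when level $j$ encodes either value of $b_j$, and $\Phi_j\le-\omega\delta^{2j}$ otherwise.
- **P2.** At any binary point, changing a level $i<j$ changes $\Phi_j$ by a moderate multiple of $\delta^{i+j}$.
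- **P3.** In the symmetric matrix of the quadratic part of $\Phi$, divide each entry between levels $i$ and $j$ by $\delta^{i+j}$. The result differs entrywise from $\tilde M$ by a moderate multiple of $\delta$.

Choose for $1/\delta$ a sufficiently large integer of size $C(k)N^{O(1)}$. If a binary $x$ is not an encoding, correct its first faulty level $j$. This gains at least $\omega\delta^{2j}$ and loses at most a moderate multiple of $\delta^{2j+1}$. Hence *the maximizers of $\Phi$ are exactly the encodings of the maximizers of $f$*.

After its diagonal is erased, the scaled matrix in P3 equals $\tilde M-\omega I+Z$ with $\|Z\|\le\omega$. It is therefore bounded above by $\tilde M$ in the semidefinite order, and *its principal submatrices have no more positive eigenvalues than those of $\tilde M$*.

*Proof of Theorem 2, Part (a):* Level $j$ is a vector $x_j\in\{\pm1\}^k$. Its encoding is $b_j\mathbf 1$, and $\hat b_j$ is its first entry. With $\Pi=I-J/k$, put

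$$\Phi_j=2k^2\delta^jx_j^T\Pi\sum_{i<j}\delta^ix_i+\delta^{2j}\big((\mathbf 1^Tx_j)^2-k^2\big).$$

There are no linear terms. Since $\Pi\mathbf 1=0$, P1–P3 hold with $\omega=1$ and

$$\tilde M=J_n\otimes k^2\Pi+I_n\otimes(J_k-k^2\Pi).$$

The first summand has rank $k-1$. The block $J_k-k^2\Pi$ has one positive eigenvalue. Its proper principal submatrices have none, because a vector $u$ with a zero entry satisfies $(\mathbf 1^Tu)^2\le(k-1)\|u\|^2$ and $k^2u^T\Pi u\ge k\|u\|^2$.

A set of at most $\lfloor D^2/4\rfloor\le k(k+1)$ indices contains at most $k+1$ complete levels. Its principal submatrix therefore has at most $2k\le D$ positive eigenvalues. Clearing denominators completes a polynomial-time reduction. □

The second construction controls the entire spectrum at the cost of longer levels. It is given in Appendix C.

***Proposition 4:*** Properties P1–P3 can be realized with $n_+(\tilde M)\le2k-1$ and

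$$2^{n/k^2-1}\le N\le4nk\,2^{n/k^2}.$$

Distinct encodings differ in at least two variables. For fixed $k$, the objective is computable in time $C(k)N^{O(1)}$, and its coefficients have $\operatorname{poly}(n)$ bits after denominators are cleared. □

*Proof of Theorem 2, Parts (b) and (c):* Erase the diagonal and homogenize the linear terms with one more variable. The resulting matrix has at most $2k\le D$ positive eigenvalues.

For $f=0$, the maximizers whose new coordinate is $1$ are the $2^n=N^{k^2-o(1)}$ vectors $(1,x(b))$. No two are adjacent, so a face consisting of maximizers contains at most one of them. This proves (b).

Since $D\le3k$, an algorithm as in (c) would maximize $f$ in time $2^{(9\alpha+O(1/k^2))n}\operatorname{poly}(n)$. For $\alpha=s/10$ and large $k$, this contradicts ETH. □

## V. Conclusion

For fixed $D$, binary quadratic maximization takes polynomial time whenever the zero-diagonal principal submatrices of order up to $C_0D^2$ have at most $D$ positive eigenvalues. The required order is $\Theta(D^2)$ unless P = NP, and the best exponent is $\Theta(D^2)$ under ETH. The constants in our algorithm are large, and we make no claim of practical speed. The best constants in the order and in the exponent remain to be determined.

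## Appendix A: Proof of Proposition 1

We need two lemmas.

***Lemma 1:*** Let $B$ be symmetric, with zero diagonal and $n_+(B)\le D$. Then $B=P-R$ for some $P,R\succeq0$ such that the numbers $r_i=\sqrt{P_{ii}}=\sqrt{R_{ii}}$ satisfy

$$\Big(\sum_ir_i\Big)^2\le4D\mu(B).$$

In particular, $|B_{ij}|\le2r_ir_j$.

*Proof:* Choose a decomposition that minimizes $\sigma=\sum_ir_i$. One exists because the sublevel sets are compact. If $r_i=0$, row $i$ of all three matrices vanishes and may be deleted. So assume that $\Lambda=\operatorname{diag}(r)$ is invertible.

Split $C=\Lambda^{-1/2}B\Lambda^{-1/2}$ into its spectral parts, $C=C_+-C_-$. The matrix $\Lambda^{-1/2}P\Lambda^{-1/2}$ dominates both $C$ and $0$, so $\operatorname{tr}C_+\le\sigma$. The matrices $\Lambda^{1/2}C_\pm\Lambda^{1/2}$ form another decomposition of $B$. By minimality,

$$\sigma\le\sum_i\sqrt{r_i(C_+)_{ii}}\le\tfrac12(\sigma+\operatorname{tr}C_+)\le\sigma.$$

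Equality forces $(C_+)_{ii}=(C_-)_{ii}=r_i$. Thus $X=\Lambda^{-1/2}C_+\Lambda^{-1/2}$ and $Y=\Lambda^{-1/2}C_-\Lambda^{-1/2}$ are correlation matrices, and $B_{ij}=r_ir_j(X_{ij}-Y_{ij})$. Moreover,

$$\sum_{i,j}B_{ij}X_{ij}=\|C_+\|_F^2=\sum_{i,j}r_ir_jX_{ij}^2.$$

Let $x$ be the sign vector of a centered Gaussian vector with covariance $X$. By the arcsine identity [23], $\mathbb E x_ix_j=\frac2\pi(X_{ij}+Z_{ij})$, where $Z_{ij}=\arcsin X_{ij}-X_{ij}$. The power series of the arcsine gives $X_{ij}Z_{ij}\ge0$ and $|Z_{ij}|\le(\pi/2-1)X_{ij}^2$. Since $|Y_{ij}|\le1$ and $\operatorname{rank}C_+\le D$,

$$\mu(B)\ge\mathbb E\,x^TBx\ge\Big(\frac4\pi-1\Big)\|C_+\|_F^2\ge\frac{\sigma^2}{4D}.\qquad\square$$

For a symmetric $W$ and a vector $p\ge0$, write $\mu_W(p)=\max_{|\xi|\le p}\xi^TW\xi$.

***Lemma 2:*** There is an absolute integer $C_1\ge1$ with the following property. Let $W$ be symmetric with $|W_{ij}|\le1$. Let $p=\sum_a\alpha_av_a$ be a finite convex combination of probability vectors, let $L$ have $\nu$ rows, and let $K\ge C_1(\nu+1)$. Then there is a convex combination $p'=\sum_a\alpha'_av_a$ with at most $K$ nonzero coefficients such that $L\alpha'=L\alpha$ and

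$$\mu_W(p')\le\mu_W(p)+\frac{C_1}{\sqrt K},\qquad|p'^TWp'-p^TWp|\le\frac{C_1}{\sqrt K}.$$

*Proof:* We use two published facts.

- By the subspace form of Rothvoss's theorem [16], there are absolute constants $\epsilon_0>0$ and $n_0$ as follows. Let $d\ge n_0$, and let $H\subseteq\mathbb R^d$ be a subspace of codimension at most $\epsilon_0d$. Every closed symmetric convex subset of $H$ with standard Gaussian measure at least $1/2$ in $H$ contains a point of $[-1,1]^d$ with at least $\epsilon_0d$ entries equal to $\pm1$.
- By the Sudakov–Fernique inequality [23], if the increments of one centered Gaussian process have no larger variances than those of another, then its expected supremum is no larger.

Suppose that $\alpha$ has $n>K$ positive entries. Let $I$ index the $\lfloor n/2\rfloor$ smallest of them, so that $\sum_{a\in I}\alpha_a^2\le2/n$. For $u\in\mathbb R^I$, put $d(u)=\sum_{a\in I}\alpha_au_av_a$ and define the seminorm

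$$\|u\|_*=\max_{|\zeta|\le3p}d(u)^TW\zeta+\max_{|\zeta|\le3p}\Big|d(u)^T|W\zeta|\Big|.$$

Let $g$ be standard Gaussian in $\mathbb R^I$. The first term of $\|g\|_*$ is $3\sum_ip_i|(Wd(g))_i|$, whose mean is at most $3\sqrt{2/n}$. For the second term, compare the processes

$$X_\zeta=d(g)^T|W\zeta|,\qquad Y_\zeta=\sum_{a\in I}\sum_j\alpha_a\sqrt{v_{aj}}\,g_{aj}(W\zeta)_j,$$

where the $g_{aj}$ are independent standard Gaussians. By Jensen's inequality and $\big||s|-|t|\big|\le|s-t|$, the increments of $X$ have no larger variances than those of $Y$. The coefficient of each $\zeta_i$ in $Y_\zeta$ has variance at most $2/n$. Therefore $\mathbb E\max X_\zeta\le3\sqrt{2/n}$. Since $X_0=0$ and $X$ has the same law as $-X$, the second term has mean at most twice this. Thus $\mathbb E\|g\|_*\le9\sqrt{2/n}$.

Extend $u$ by zero outside $I$, and let $H$ be the subspace defined by $\alpha^Tu=0$ and $L(\alpha\circ u)=0$. By Jensen's inequality, projecting $g$ onto $H$ does not increase its expected seminorm. For large $C_1$, Markov's inequality and the first fact give $u\in H\cap[-1,1]^I$ with $\|u\|_*\le18\sqrt{2/n}$. After a possible change of sign, at least $\epsilon_0|I|/2$ of its entries equal $-1$.

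Replace $\alpha$ by $\alpha\circ(\mathbf 1+u)$. This is a probability vector with the same image under $L$, and $p$ becomes $p^+=p+d(u)\le2p$. The quadratic form changes by $d(u)^TW(p+p^+)$, which is at most $\|u\|_*$ in absolute value. For any $|\xi|\le p^+$, the minimax theorem gives

$$\min_{|f|\le p}\max_{|\zeta|\le3p}(\xi-f)^TW\zeta=\max_{|\zeta|\le3p}\big(\xi^TW\zeta-p^T|W\zeta|\big)\le\|u\|_*.$$

Take a minimizing $f$ and $\zeta=\xi+f$. Then $\xi^TW\xi-f^TWf\le\|u\|_*$, so $\mu_W(p^+)\le\mu_W(p)+\|u\|_*$.

Repeat until at most $K$ coefficients remain. The support sizes decrease geometrically, so the errors sum to $O(1/\sqrt K)$. □

We now prove Proposition 1, with $C_0=(130C_1)^2$. Restrict all indices to $\operatorname{supp}h$, and put $B=\operatorname{diag}(h)A\operatorname{diag}(h)$ and $q=Q(h)$. Then $\mathbf 1^TB\mathbf 1=q$ and $\mu(B)\le4q$. We seek $b=h\circ\lambda$, where $\lambda\ge0$ satisfies

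$$L(h\circ\lambda)=Lh,\qquad\sum_i\lambda_i=|\operatorname{supp}h|. \tag{10}$$

These are at most $D+1$ equations. They hold at $\lambda=\mathbf 1$ and imply $\|b\|_1\le N$.

*Step 1: There are positive $s_i$ with $|B_{ij}|\le s_is_j$ and $(\sum_is_i)^2\le65Dq$.* Temporarily delete the zero rows of $B$, and minimize $\sigma=\sum_is_i$ over $s\ge0$ subject to $s_is_j\ge|B_{ij}|$. The minimum is attained at a positive vector. Put $W_{ij}=B_{ij}/(s_is_j)$ and $p=s/\sigma$, so that $\mu_W(p)=\mu(B)/\sigma^2$.

The constraints are linear in the variables $\log s_i$. Their Lagrange multipliers express $p$ as a convex combination of vectors $(e_i+e_j)/2$ with $|W_{ij}|=1$. Apply Lemma 2 to this combination, with no equations and $K=(16C_1D)^2$. The resulting $p'$ has support of size at most $2K\le C_0D^2$. Lemma 1 therefore applies to $\operatorname{diag}(p')W\operatorname{diag}(p')$ on that support. Its weights satisfy $2r_ir_j\ge p'_ip'_j$ for every retained pair, so

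$$\sum_ir_i=\sum_{\{i,j\}}\frac{\alpha'_{\{i,j\}}}2\Big(\frac{r_i}{p'_i}+\frac{r_j}{p'_j}\Big)\ge\frac1{\sqrt2}.$$

Hence $\mu_W(p')\ge1/(8D)$ and $\mu_W(p)\ge1/(16D)$. This gives $\sigma^2\le64Dq$. Restore the zero rows with sufficiently small positive weights.

*Step 2: Reduction to $O(D^2)$ indices.* Define $\sigma$, $W$, and $p$ from these final weights. Apply Lemma 2 to $p=\sum_ip_ie_i$ with $K=C_0D^2$, preserving the equations (10) under the substitution $\lambda_i=p'_i/p_i$. Call the resulting vector $\lambda^0$. Since $\sigma^2C_1/\sqrt K\le q/2$, the matrix $B^0=\operatorname{diag}(\lambda^0)B\operatorname{diag}(\lambda^0)$, restricted to $\operatorname{supp}\lambda^0$, satisfies

$$\mathbf 1^TB^0\mathbf 1\ge q/2,\qquad\mu(B^0)\le9q/2,\qquad n_+(B^0)\le D.$$

*Step 3: Reduction to $166D$ indices.* Apply Lemma 1 to $B^0$. Choose positive $t_i\ge r_i$ whose sum $\theta$ satisfies $\theta^2\le20Dq$. Substitute $\lambda_i=\lambda_i^0u_i/t_i$ on $\operatorname{supp}\lambda^0$, with $\lambda_i=0$ elsewhere. Then $\lambda^TB\lambda=u^T\tilde Bu$, where $\tilde B\succeq-\tilde R$ for a positive semidefinite $\tilde R$ with diagonal entries at most $1$.

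Put $\tau=\theta/(160D)$. Freeze $u_i=t_i$ when $t_i>\tau$, and restrict every other $u_i$ to $[0,\tau]$. Subject also to (10) and $\sum_iu_i=\theta$, maximize

$$u^T\tilde Bu+2\sum_{i\text{ not frozen}}u_i^2.$$

The point $u=t$ is feasible, so a maximizer satisfies $u^T\tilde Bu\ge q/2-2\tau\theta\ge q/4$.

Let $I=\{i:0<u_i<\tau\}$ at this maximizer. At most $|I|/2$ eigenvalues of $\tilde R_{II}$ are $2$ or larger. The objective is thus strictly convex on a subspace of $\mathbb R^I$ of dimension at least $|I|/2$. If $|I|/2>D+2$, this subspace contains a nonzero direction that preserves all the equations, contradicting maximality. Hence $|I|\le2D+4$. At most $160D$ entries of $u$ are $\tau$ or larger, so the support has size at most $162D+4\le166D$. □

## Appendix B: Proof of Proposition 3

Consider the vectors $\sigma\in[0,1]^N$ that equal $1$ on $S$ and satisfy $|A_{ij}|\sigma_i\sigma_j\le\tau$ for all $i,j$. Choose one with the largest sum, and put $\hat A_{ij}=A_{ij}\sigma_i\sigma_j/\tau$. By maximality, every $i$ with $\sigma_i<1$ has a partner $j$ with $|\hat A_{ij}|=1$.

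Put $k=2D$ and $\theta=1/(5k^4)$, and start with $T=\emptyset$. As long as some $i$ has $\sigma_i<1$ and $|\hat A_{it}|<\theta$ for all $t\in T$, add $i$ and a partner $j$ to $T$. Both indices are new: every member of $T$ has an entry of absolute value $1$ within $T$, whereas $i$ has none.

Suppose that $k$ pairs $(i_1,j_1),\dots,(i_k,j_k)$ are added. In the principal submatrix of $\hat A$ on these indices, replace the entries at $(i_l,i_{l'})$ and $(i_l,j_{l'})$, $l'<l$, and their transposes by zero. This changes the matrix by at most $2k\theta$ in spectral norm, and leaves

$$\begin{bmatrix}0&Y\\Y^T&Z\end{bmatrix},$$

where $Y$ is triangular with diagonal entries $\pm1$ and $\|Y\|,\|Z\|\le k$. The singular values of $Y$ have product $1$, so the $(D+1)$st is at least $1/k$. Hence $\|Yv\|\ge\|v\|/k$ on a subspace of dimension $D+1$.

For $v$ in this subspace, the displayed form takes a value at least $k^3\|Yv\|^2$ at $(k^3Yv,v)$. The squared norm of this vector is at most $2k^6\|Yv\|^2$. Since $1/(2k^3)>2k\theta$, the original submatrix has at least $D+1$ positive eigenvalues. Its order is $4D$, which contradicts the hypothesis.

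The process therefore stops with $|T|<4D$. The set

$$S'=\{i:|A_{it}|\sigma_t\le\tau\text{ for all }t\in T\}$$

belongs to $\mathcal S$ and contains $S$. If $i\in S'$, then either $\sigma_i=1$ or $|\hat A_{it}|\ge\theta$ for some $t\in T$. In both cases $\sigma_i\ge\theta$. Thus $w(S')\le\tau/\theta^2=6400D^8\tau$. □

## Appendix C: Proof of Proposition 4

Divide the $n$ bits into $k^2$ groups of size at most $\lceil n/k^2\rceil$. Label the groups by pairs in $\{1,\dots,k\}^2$, and let bit $j$ belong to group $(\gamma_j,\beta_j)$.

*1) The matrix $M$:* Put $G=2J_k-I_k$, $\Pi=I_k-J_k/k$, $W_j=\operatorname{diag}(Ge_{\beta_j})$, and $\omega=1/(2k^2)$. Define $\bar M$ by its $k\times k$ blocks

$$\bar M^{ji}=[\gamma_i=\gamma_j]\,W_jG^{-1}W_i+\kappa\Pi,$$

where the bracket is an indicator. Its quadratic form is a sum of $k$ forms with matrix $G^{-1}$, one for each value of $\gamma$, and one form of rank $k-1$. Since $n_+(G^{-1})=1$, we have $n_+(\bar M)\le2k-1$.

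Also $\mathbf 1^T(W_jG^{-1}W_j-\omega J)\mathbf 1=1/2$, and $\Pi$ is positive definite on $\mathbf 1^\perp$. By the Schur complement criterion, a sufficiently large integer $\kappa=\kappa(k)$ gives $\bar M^{jj}\succeq\omega J$ for all $j$. Let $M$ be $\bar M$ with its diagonal blocks replaced by $\omega J$. Then $M\preceq\bar M$, so $n_+(M)\le2k-1$. For $i\ne j$,

$$(M^{ji}\mathbf 1)_l=\begin{cases}G_{l\beta_j},&\text{if bit }i\text{ is in group }(\gamma_j,l),\\0,&\text{otherwise.}\end{cases}$$

*2) The encoding:* For $1\le l\le k$, put

$$t_{jl}(b)=\sum_{i<j}\delta^i(M^{ji}\mathbf 1)_l\,b_i.$$

This depends only on the bits before $j$ in group $(\gamma_j,l)$. Since $G_{l\beta_j}\in\{1,2\}$, distinct assignments to those bits give values at distance at least $\delta^{j-1}$ when $\delta\le1/3$. Let $\Theta_{jl}$ consist of these values and the midpoints between consecutive ones.

Level $j$ has a variable $x_{jl\theta}$ for each $l$ and each $\theta\in\Theta_{jl}$. In the encoding of $b$, this variable equals $b_j$ if $\theta=t_{jl}(b)$, and $\operatorname{sgn}(t_{jl}(b)-\theta)$ otherwise. The bounds on $N$ follow by counting. Two encodings differ in $k$ variables at the first level where their bits differ.

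We use the following observation. *Every function $\psi$ of the bits up to $j$ in the group of $j$ agrees, on encodings, with an affine function of level $j$ whose coefficients are at most $\max|\psi|$ in absolute value.* Indeed, order the variables $x_{j\beta_j\theta}$ by increasing $\theta$ and call them $z_1,z_2,\dots$. In an encoding they form a run of $+1$ followed by a run of $-1$. The length $p$ of the first run corresponds bijectively to the bits in question, and

$$\psi(p)=\psi(0)+\sum_a\big(\psi(a)-\psi(a-1)\big)\frac{1+z_a}2.$$

This observation supplies $\hat b_j$. It also applies to

$$\rho_{jl}(b)=\sum_{\theta\ne t_{jl}(b)}\operatorname{sgn}(t_{jl}(b)-\theta),\qquad\Psi_{jl}(b)=\sum_\theta|t_{jl}(b)-\theta|,$$

where $\theta$ ranges over $\Theta_{jl}$. The first has an affine representation $\hat\rho_{jl}$ in the levels before $j$, with coefficients at most $N$. For the second, add the terms of $t_{jl}$ one at a time and represent each increment of $\Psi_{jl}$ separately. The increment due to bit $i$ has absolute value at most $2N\delta^i$. This gives an affine representation $\hat\Psi_{jl}$ in the levels before $j$, whose coefficients on level $i$ are at most $2N\delta^i$.

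*3) The objective:* Define affine vectors $u_j,\phi_j\in\mathbb R^k$ by

$$u_{jl}=\sum_\theta x_{jl\theta}-\hat\rho_{jl},\qquad\phi_j=\sum_{i<j}\delta^iM^{ji}u_i,$$

and put

$$\Phi_j=2\delta^j\sum_l\Big[\sum_\theta x_{jl\theta}(\phi_{jl}-\theta)-\hat\Psi_{jl}\Big]+\omega\delta^{2j}\big[(\mathbf 1^Tu_j)^2-k^2\big].$$

To verify P1, suppose that the levels before $j$ encode $b_1,\dots,b_{j-1}$. Then $u_i=b_i\mathbf 1$ for $i<j$, so $\phi_{jl}=t_{jl}$. If some variable with $\theta\ne t_{jl}$ has the wrong sign, the first term of $\Phi_j$ is at most $-2\delta^{2j-1}$, while the second is a moderate multiple of $\delta^{2j}$. Otherwise the first term vanishes, and $u_{jl}$ equals the variable with $\theta=t_{jl}$. The second term is then zero if these $k$ variables agree, and at most $-\omega\delta^{2j}$ if they do not. Thus P1 holds for our choice of $\delta$.

The coefficients of $\phi_j$ and $\hat\Psi_{jl}$ on level $i$ are moderate multiples of $\delta^i$, and $u_j$ is moderate on the whole cube. This gives P2.

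For P3, let $\tilde M$ be obtained from $M$ by repeating row and column $(j,l)$ once for each $\theta\in\Theta_{jl}$. Its diagonal is $\omega$, and $n_+(\tilde M)\le2k-1$. If every $\hat\rho$ and the term $f(\hat b)$ are omitted, the quadratic part of $\Phi$ is exactly $\tilde M$ scaled by the factors $\delta^{i+j}$. Each $\hat\rho_{jl}$ involves only levels before $j$, so every quadratic term that it contributes carries at least one extra factor $\delta$. The same holds for $\delta^{2n+1}f(\hat b)$. This proves P3.

Finally, all formulas are explicit, and a common denominator of the coefficients is $C(k)\delta^{-O(n)}$. The time and bit bounds follow. □

## References

[1] G. N. Karystinos and A. P. Liavas, "Efficient computation of the binary vector that maximizes a rank-deficient quadratic form," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[2] K. Allemand, K. Fukuda, T. M. Liebling, and E. Steiner, "A polynomial case of unconstrained zero-one quadratic optimization," *Math. Program.*, vol. 91, 2001.

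[3] J.-A. Ferrez, K. Fukuda, and T. M. Liebling, "Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm," *Eur. J. Oper. Res.*, vol. 166, 2005.

[4] H. Edelsbrunner, J. O'Rourke, and R. Seidel, "Constructing arrangements of lines and hyperplanes with applications," *SIAM J. Comput.*, vol. 15, 1986.

[5] E. Çela, B. Klinz, and C. Meyer, "Polynomially solvable cases of the constant rank unconstrained quadratic 0-1 programming problem," *J. Comb. Optim.*, vol. 12, 2006.

[6] W. Ben-Ameur and J. Neto, "A polynomial-time recursive algorithm for some unconstrained quadratic optimization problems," *Discrete Appl. Math.*, vol. 159, 2011.

[7] M. Hladík, M. Černý, and M. Rada, "A new polynomially solvable class of quadratic optimization problems with box constraints," arXiv:1911.10877, 2019.

[8] M. Soltanalian and A. Mousavi, "The rank-collapse principle for quadratic optimization," arXiv:2608.07828, 2026.

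[9] A. Das *et al.*, "Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes," arXiv:2608.24865, 2026.

[10] P. Dewasurendra and S. Jayawardhana, "Convex networks remain hard to certify: Dimension-accuracy barriers for Lipschitz constants," arXiv:2608.16150, 2026.

[11] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *J. Global Optim.*, vol. 1, 1991.

[12] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, 1992.

[13] A. Del Pia, "Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming," arXiv:2607.29386, 2026.

[14] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[15] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, 1990.

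[16] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, vol. 46, 2017.

[17] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, "Random sampling and approximation of MAX-CSPs," *J. Comput. Syst. Sci.*, vol. 67, 2003.

[18] M. Rudelson and R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *J. ACM*, vol. 54, 2007.

[19] E. Balas and C. S. Yu, "On graphs with polynomially solvable maximum-weight clique problem," *Networks*, vol. 19, 1989.

[20] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, 1956.

[21] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *J. Global Optim.*, vol. 9, 1996.

[22] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

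[23] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
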